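\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\B}{\mathcal{B}}
\newcommand{\I}{\mathcal{I}}
\begin{document}

\title{Pooled Mean Group Estimator in Dynamic Panels with Heterogeneous Long Run Relationships}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The pooled mean group (PMG) estimator imposes a common long-run coefficient on a dynamic panel. This paper determines what it estimates when that restriction is false, in Gaussian autoregressive distributed lag panels with independent units and $k$ driftless I(1) regressors. The concentrated likelihood is a sum of narrow peaks, one for each unit, so PMG does not average. With $n$ fixed and distinct coefficients, it reproduces the estimate of the best-fitting unit, when that unit is unique. Suppose next that the coefficients have a smooth, compactly supported density and that $n$ is of order $T^{\theta}$. For all but countably many $\theta<\min(k/2,1)$, PMG is determined by a bounded number of extreme units. For $\theta>\min(k/2,1)$ it estimates a weighted mode if $k\le2$, and its limit can lie arbitrarily far outside the range of the coefficients if $k\ge3$. The pooled Bewley estimator converges to a weighted mean for every $\theta>0$. Conversely, if a positive fraction of the units share one coefficient and the rest have such a density, PMG is consistent for the shared value. For $\theta<2$ it is then asymptotically normal at rate $T\sqrt n$, provided that all units share the coefficient or that $k\ge3$.
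\end{abstract}

\section{Introduction}

Long-run relationships in panels of countries, regions and firms are commonly estimated by giving each unit its own short-run dynamics and requiring the long-run coefficients to be equal. A leading method is the pooled mean group (PMG) estimator of Pesaran, Shin and Smith (1999), which maximizes a Gaussian likelihood under this restriction. Alternatives include the panel dynamic OLS estimator of Mark and Sul (2003) and the pooled Bewley (PB) estimator of Chudik, Pesaran and Smith (2023a), hereafter CPS. Exact equality of the long-run coefficients is rarely plausible, and it is tempting to read a pooled estimate as an average of the individual coefficients. This paper shows that, with integrated regressors, that reading is correct for PB and incorrect for PMG.

The question is raised by the evidence in CPS. In their simulations, where the long-run coefficient is common, PB and PMG have similar precision. In their consumption application, the long-run effect of inflation is $-0.134$ by PB and $-0.466$ by PMG, and the conventional confidence intervals are disjoint. Theory that assumes a common coefficient gives the two estimators the same limit.

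We consider a Gaussian autoregressive distributed lag (ARDL) model with a known lag order, independent units and $k$ driftless I(1) regressors. Every unit cointegrates, with its own coefficient $\beta_i$. A unit that is assigned a wrong long-run coefficient has an integrated error-correction term, and the likelihood responds by setting its adjustment coefficient close to zero. The unit then hardly objects to the wrong value. Its contribution to the concentrated likelihood is therefore a peak of width $T^{-1/2}$ at $\beta_i$, with tails that decay like the inverse square of the distance. PMG finds the highest point of the sum of these peaks.

Where that point lies depends on how far the peaks overlap and on whether their tails are integrable in $\mathbb R^k$. Write $n=\Theta(T^\theta)$ if $n/T^\theta$ is bounded away from zero and infinity, and let $\theta_k=\min(k/2,1)$. The results are summarized below. The first row assumes distinct coefficients and a unique best-fitting unit. The other rows assume that $\beta_i$ has a smooth density with compact support, and the second excludes countably many $\theta$.

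\begin{center}
\begin{tabular}{ll}
\hline\hline
Sampling scheme & Behaviour of PMG as $T\to\infty$\\ \hline
$n$ fixed & equals the best-fitting unit's own estimate up to $O_p(T^{-2})$\\
$\theta<\theta_k$ & is determined by $\lfloor k/(k-2\theta)\rfloor$ units with nearly the best fit\\
$\theta>\theta_k$, $k\le2$ & approaches a weighted mode of $\beta_i$\\
$\theta>\theta_k$, $k\ge3$ & can have a limit arbitrarily far from every $\beta_i$\\ \hline\hline
\end{tabular}
\end{center}

In the second and third rows, the conventional confidence interval covers any nonrandom target with probability tending to zero. In the fourth, PMG can be negative with probability tending to one although every unit's coefficient is positive. This happens even when the equilibrium errors and regressors follow the same process in all units.

The same mechanism gives PMG a form of robustness. If a positive fraction of the units, however small, share one coefficient and the other coefficients have a smooth density, PMG is consistent for the shared value. If $k\ge3$ and $\theta<2$, it has the limit distribution that it would have if the members of this group were known. We obtain the same limit distribution for any $k$ when all units share the coefficient. CPS point out that the existing theory for PMG holds $n$ fixed or small. Our result covers the whole range $0<\theta<2$ that they establish for PB.

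The closest earlier work is Pesaran and Smith (1995). They show that imposing common slopes on heterogeneous cointegrating relations leaves an integrated component in the error, which drives the pooled autoregressive coefficient to one. Phillips and Moon (1999) show that static pooled regressions estimate a long-run average coefficient, and Trapani (2021) estimates the degree of heterogeneity. Chudik, Pesaran and Smith (2023b) allow some units not to cointegrate, and Chudik, Pesaran and Smith (2025) allow $n$ to be large relative to $T$, both with common long-run relations. Estimating a mode by maximizing a sum of kernels goes back to Parzen (1962), and Hartwig, Davey Smith and Bowden (2017) use it deliberately to find a value shared by a subgroup. In instrumental variables models, Koles\'ar (2013) and Andrews (2019) show that likelihood-type estimands can leave the convex hull of heterogeneous effects. We are not aware of an earlier derivation of the limit of PMG under heterogeneity.

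Section 2 sets out the model and the asymptotic results. Section 3 discusses what they imply for empirical work, and Section 4 concludes. All proofs are in Appendix A.

\section{PMG estimator with heterogeneous long-run relationships}

For $i=1,\dots,n$ and $t=1,\dots,T$, consider the model
\begin{equation}
\Delta y_{it}=-\alpha_i\xi_{i,t-1}+\delta_i'w_{it}+v_{it},\qquad \xi_{it}=y_{it}-\mu_i-\beta_i'x_{it},\label{model}
\end{equation}
where $x_{it}$ is $k\times1$, $z_{it}=(y_{it},x_{it}')'$, and $w_{it}=(\Delta x_{it}',\Delta z_{i,t-1}',\dots,\Delta z_{i,t-p+1}')'$. The lag order $p\ge1$ is fixed, and the presample values are observed. The parameter space for the long-run coefficient is a compact set $\B\subset\mathbb R^k$. Positive constants that do not depend on $i$, $n$ or $T$ are denoted by $c$ and $K$, and may change from line to line.

\begin{assumption}\label{A1}
\textbf{(Short-run dynamics)} Each unit has a short-run parameter $\vartheta_i$ such that
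\[
(\xi_{it},\Delta x_{it}')'=\sum_{j\ge0}C_j(\vartheta_i)\varepsilon_{i,t-j},
\]
where $\varepsilon_{it}\sim IIDN(0,I_{k+1})$ over $i$ and $t$, independently of all parameters. Uniformly in $\vartheta$, $\|C_j(\vartheta)\|\le K\rho^j$ for some $\rho<1$, and the singular values of $\sum_jC_j(\vartheta)z^j$ are at least $c$ on $|z|=1$. The error $v_{it}$ is independent of $\{\Delta x_{it},\,(\xi_{is},\Delta x_{is})_{s<t}\}$ given the parameters, $\sum_j\mathrm{Cov}(v_{it},\Delta x_{i,t+j})=0$, and $\alpha_i\ge c$.
\end{assumption}

\begin{assumption}\label{A2}
\textbf{(Long-run heterogeneity)} The pairs $(\beta_i,\vartheta_i)$ are IID with distribution $f(b,\vartheta)\,db\,\nu(d\vartheta)$, where $\nu$ is a probability measure. The functions $f(\cdot,\vartheta)$ vanish outside a compact subset $\B_0$ of the interior of $\B$, and have uniformly bounded derivatives up to order two.
\end{assumption}

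\begin{remark}
The zero long-run covariance in Assumption \ref{A1} says that long-run causality runs from $x$ to $y$. Short-run feedback is allowed. The Gaussian version of the model in CPS has $p=1$, IID $\Delta x_{it}$, and
\begin{equation}
\xi_{it}=(1-\alpha_i)\xi_{i,t-1}+(\delta_i-\beta_i)'\Delta x_{it}+v_{it}.\label{cps}
\end{equation}
There $\vartheta_i$ consists of $\alpha_i$, $\delta_i-\beta_i$ and the error variances. Assumption \ref{A2} allows $\beta_i$ and $\vartheta_i$ to be dependent.
\end{remark}

Moments of time series are taken conditionally on the unit's parameters. Let $\sigma_i^2=\mathrm{Var}(v_{it})$, let $\Omega_i$ be the long-run covariance matrix of $\Delta x_{it}$, and let $\omega_i$ be the residual variance in the projection of $\xi_{i,t-1}$ on $w_{it}$. Put
\[
s_i^2=\alpha_i^2\omega_i+\sigma_i^2,\qquad r_i=\alpha_i^2\omega_i/s_i^2 .
\]
We call $r_i$ the \emph{fit} of unit $i$. It is the population partial $R^2$ of the error-correction term in (\ref{model}). All these quantities, and $\alpha_i$, are functions of $\vartheta_i$, and $c\le r_i\le1-c$.

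Let $X_i$ be the $T\times k$ matrix with rows $x_{i,t-1}'$, and let $M_i$ be the matrix that forms residuals from a regression on a constant and $w_{it}$. For a candidate value $b$, regress $M_i\Delta y_i$ on $M_i(y_{i,-1}-X_ib)$. Denote the slope by $-\hat\alpha_i(b)$, the residual sum of squares by $T\hat\sigma_i^2(b)$, and the coefficient of determination by $R_i^2(b)$. Concentrating the Gaussian likelihood gives the PMG estimator
\begin{equation}
\hat\beta=\arg\max_{b\in\B}L(b),\qquad L(b)=\sum_{i=1}^n\ell_i(b),\qquad \ell_i(b)=-\log\{1-R_i^2(b)\}.\label{pmg}
\end{equation}
Ties are broken lexicographically. With $\hat\alpha_i=\hat\alpha_i(\hat\beta)$ and $\hat\sigma_i^2=\hat\sigma_i^2(\hat\beta)$, the conventional variance estimator for I(1) regressors is
\[
\hat V=\Big(\sum_{i=1}^n\frac{\hat\alpha_i^2}{\hat\sigma_i^2}X_i'M_iX_i\Big)^{-1}.
\]

Two other estimators serve as benchmarks. The mean group (MG) estimator averages the unrestricted ARDL estimates $\tilde\beta_i$. The PB estimator applies pooled two-stage least squares to the regression of $y_{it}$ on $x_{it}$ and $(1,\Delta y_{it},w_{it}')$. Only the coefficient on $x_{it}$ is common, and each unit uses its own instruments $(1,y_{i,t-1},x_{i,t-1}',w_{it}')$.

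\begin{proposition}\label{P1}
Suppose Assumptions \ref{A1} and \ref{A2} hold and $n=\Theta(T^\theta)$ with $\theta>0$. Then $\hat\beta_{MG}\to_pE(\beta_i)$ and $\hat\beta_{PB}\to_p\{E(\Omega_i)\}^{-1}E(\Omega_i\beta_i)$.
\end{proposition}

The limit of PB is the long-run average coefficient of Phillips and Moon (1999).

\subsection{Asymptotic results}

Let $B_i$ be the Brownian motion with covariance $\Omega_i$ that approximates $T^{-1/2}(x_{it}-x_{i0})$, and let $Q_i=\int_0^1\tilde B_i\tilde B_i'$, where a tilde over a Brownian motion denotes demeaning. Lemma \ref{Lker} shows that
\begin{equation}
\ell_i(b)\approx\kappa_i\big(\sqrt T(\beta_i-b)\big),\qquad
\kappa_i(u)=-\log\Big(1-\frac{r_i\omega_i}{\omega_i+u'Q_iu}\Big),\label{kernel}
\end{equation}
with an error bound that is uniform in $b$. The peak $\kappa_i$ has height $-\log(1-r_i)$. When $n$ is fixed the peaks separate as $T$ grows, and the highest one determines the estimator.

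\begin{theorem}\label{T1}
Suppose Assumption \ref{A1} holds, $n\ge2$ and the $\vartheta_i$ are fixed, and $T\to\infty$. Let the $\beta_i$ be nonrandom points of a compact subset of the interior of $\B$. They may depend on $T$, provided that $\Delta_T=\min_{i\ne j}\|\beta_i-\beta_j\|$ satisfies $\sqrt T\Delta_T\to\infty$. Then for each $i$, with probability approaching one, $L$ has a local maximum at $\tilde\beta_i+O_p(T^{-2}\Delta_T^{-3})$. If a single unit $i^*$ has the largest fit, then
\[
\hat\beta=\tilde\beta_{i^*}+O_p(T^{-2}\Delta_T^{-3}).
\]
\end{theorem}

For fixed coefficients the other $n-1$ units move the estimate by $O_p(T^{-2})$, which is negligible beside the $O_p(T^{-1})$ sampling error of $\tilde\beta_{i^*}$. When $n$ grows slowly, a few peaks coincide by chance. The expected number of groups of $m$ units within distance $T^{-1/2}$ of one another is of order $n^mT^{-k(m-1)/2}$, and PMG selects a group of the largest size that occurs.

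\begin{theorem}\label{T2}
Suppose Assumptions \ref{A1} and \ref{A2} hold, $n=\Theta(T^\theta)$ with $0<\theta<\theta_k=\min(k/2,1)$, and $k/(k-2\theta)$ is not an integer. Let $m=\lfloor k/(k-2\theta)\rfloor$, let $J$ be the set of the $m$ units whose coefficients are closest to $\hat\beta$, and let $\bar r$ be the essential supremum of $r_i$. Then for every $\epsilon>0$,
\[
\max_{i\in J}\|\hat\beta-\beta_i\|=o_p(T^{-1/2+\epsilon}),\qquad
\min_{i\in J}r_i\to_p\bar r,\qquad
\sum_{i\notin J}\{\ell_i(\hat\beta)+|\hat\alpha_i|\}\to_p0 .
\]
\end{theorem}

\begin{remark}
Suppose there are two types of unit. One percent have a negative long-run coefficient, the rest have a positive one, and the first type has a slightly higher fit. If the coefficients are bounded away from zero, Theorem \ref{T2} implies that PMG is negative with probability approaching one.
\end{remark}

For $\theta>\theta_k$ the criterion is close to its expectation. The order of $E\ell_i(b)$ is
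\[
\tau_T=T^{-1/2}\ \text{ if }k=1,\qquad \tau_T=T^{-1}\log T\ \text{ if }k=2,\qquad \tau_T=T^{-1}\ \text{ if }k\ge3 .
\]
Let $W$ be a standard Brownian motion, and define
\[
\I=\int_0^1\tilde W^2,\qquad H=\int_0^1\tilde W\,dW+\tfrac12,\qquad c_0=E(1/\I),\qquad c_1=E(H^2/\I).
\]
For $k\le2$ the expectation is dominated by units with $\beta_i$ near $b$, and the limit criterion is a weighted density:
\begin{align}
g(b)&=2\pi E(\I^{-1/2})\int\sqrt{\omega/\Omega}\,\big(1-\sqrt{1-r}\big)f(b,\vartheta)\,\nu(d\vartheta),&&k=1,\label{g1}\\
g(b)&=\pi c_0\int r\omega(\det\Omega)^{-1/2}f(b,\vartheta)\,\nu(d\vartheta),&&k=2.\label{g2}
\end{align}
For $k\ge3$ it is dominated by distant units. For them $y_{i,t-1}-b'x_{i,t-1}$ is integrated, and Dickey--Fuller terms omitted from (\ref{kernel}) matter. Let $\eta_{it}$ be the residual in the projection of $\Delta y_{it}$ on $w_{it}$, and put
\[
\gamma_i=-\Omega_i^{-1}\sum_{j=-\infty}^\infty E(\Delta x_{i,t-j}\eta_{it}),\qquad
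\psi_i=-\sum_{j\ge1}E(\Delta x_{i,t-j}\eta_{it})-\tfrac12\Omega_i\gamma_i .
\]
In model (\ref{cps}), $\gamma_i=\delta_i-\beta_i$ and $\psi_i=\Omega_i\gamma_i/2$. For $k\ge3$ define $g(b)=E\lambda(\beta_i-b,\vartheta_i)$, where
\begin{equation}
\lambda(d,\vartheta)=\frac1{s^2}\Big\{c_0\frac{(\alpha\omega+d'\psi)^2}{d'\Omega d}+\gamma'\Omega\gamma-(1-c_1)\frac{(d'\Omega\gamma)^2}{d'\Omega d}\Big\}.\label{g3}
\end{equation}
Lemma \ref{Lmean} shows that $E\ell_i(b)/\tau_T$ converges uniformly to the continuous function $g$, and Lemma \ref{Lulln} shows that the sampling error in $L$ is of smaller order. Since $\B$ is compact, these two lemmas give the next theorem.

\begin{theorem}\label{T3}
Suppose Assumptions \ref{A1} and \ref{A2} hold and $n=\Theta(T^\theta)$ with $\theta>\theta_k$. Then
\[
\sup_{b\in\B}\Big|\frac{L(b)}{n\tau_T}-g(b)\Big|\to_p0,
\]
and the distance from $\hat\beta$ to the set of maximizers of $g$ on $\B$ converges to zero in probability. In particular, if $k\le2$, $\beta_i$ is independent of $\vartheta_i$, and the density of $\beta_i$ has a unique maximizer, then $\hat\beta$ converges in probability to this mode.
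\end{theorem}

A weighted mode belongs to the support of $\beta_i$. For $k\ge3$ the limit need not be anywhere near the support.

\begin{theorem}\label{T4}
Let $k\ge3$ and $n=\Theta(T^\theta)$ with $\theta>1$. Take any twice continuously differentiable, compactly supported density for the IID coefficients $\beta_i$, any $\alpha\in(0,1]$, any unit vector $e$ and any number $C$. Consider model (\ref{cps}) with Gaussian errors and
\[
\alpha_i=\alpha,\qquad\Delta x_{it}\sim IIDN(0,I_k),\qquad\sigma_i=\sigma,\qquad\delta_i=\beta_i-\sigma e .
\]
For every sufficiently small $\sigma>0$ there is a ball such that, whenever $\B$ contains it, $P(e'\hat\beta>C)\to1$.
\end{theorem}

In this design $(\xi_{it},\Delta x_{it})$ has the same distribution in every unit, and both MG and PB converge to $E(\beta_i)$. The failure occurs when $\sigma$ is small, that is, when each $\beta_i$ is estimated very precisely from its own time series.

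\subsection{Conventional inference}

One might hope that the usual interval covers some pseudo-true value, such as the mode. It does not, even if the target is allowed to change with the sample size.

\begin{theorem}\label{T5}
Suppose Assumptions \ref{A1} and \ref{A2} hold and $n=\Theta(T^\theta)$ with $\theta>0$.
\begin{enumerate}
\item[(i)] $n^{-1}\sum_i|\hat\alpha_i|\to_p0$, although $\alpha_i\ge c$ for all $i$.
\item[(ii)] Suppose that $\theta$ is as in Theorem \ref{T2}, or that $k\le2$ and $\theta>\theta_k$. Then for every unit vector $e$, every fixed critical value $z>0$ and every nonrandom real sequence $b_T$,
\[
P\big\{|e'\hat\beta-b_T|\le z(e'\hat Ve)^{1/2}\big\}\to0 .
\]
\end{enumerate}
\end{theorem}

\subsection{A common coefficient in part of the panel}

Units that share a coefficient place their peaks on top of one another. Together they contribute a term of order $n$ to $L$, which dominates everything considered so far.

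\begin{assumption}\label{A3}
\textbf{(Partial homogeneity)} The units are IID. With probability $\pi_0\in(0,1]$ a unit belongs to the core group, in which $\beta_i=\beta_0$, an interior point of $\B$. Otherwise $(\beta_i,\vartheta_i)$ has a distribution as in Assumption \ref{A2}. Membership is not observed.
\end{assumption}

Let $\Psi=\pi_0E(\alpha_i^2\Omega_i/\sigma_i^2\mid\text{core})/6$.

\begin{theorem}\label{T6}
Suppose Assumptions \ref{A1} and \ref{A3} hold and $n=\Theta(T^\theta)$ with $\theta>0$.
\begin{enumerate}
\item[(i)] $\hat\beta-\beta_0$ is $O_p(T^{-3/4}n^{-1/2}+\tau_T/T)$ if $k=1$, and $O_p(T^{-1}n^{-1/2}+\tau_T/T)$ if $k\ge2$.
\item[(ii)] If $\theta<2$, and either $\pi_0=1$ or $k\ge3$, then
\[
T\sqrt n(\hat\beta-\beta_0)\to_dN(0,\Psi^{-1}),\qquad nT^2\hat V\to_p\Psi^{-1}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
For $k\ge3$, the limit in (ii) is the one obtained by applying PMG to the core group alone. For $\pi_0=1$, $k=1$ and model (\ref{cps}), the asymptotic variance of PB in Theorem 1 of CPS is $6E(\Omega_i\sigma_i^2/\alpha_i^2)/\{E(\Omega_i)\}^2$. By the Cauchy--Schwarz inequality this is at least $\Psi^{-1}$.
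\end{remark}

\section{Implications for Empirical Work}

The choice between PB and PMG is a choice of estimand. Under the assumptions above, PB estimates a weighted average of the long-run effects. PMG estimates the effect shared by a core group if there is one, and is hard to interpret otherwise. A large gap between the two, as in the consumption application of CPS, therefore need not be small-sample bias. We have not re-estimated that application, and its trending income variable is outside Assumption \ref{A1}, so heterogeneity is only a possible explanation of the gap.

Formula (\ref{kernel}) indicates when heterogeneity is large enough to matter. For $k=1$ the width of a peak is about $\{\omega_i/(TQ_i)\}^{1/2}$. This is roughly the standard deviation of the equilibrium error divided by the sample standard deviation of the regressor. A tight long-run relationship thus makes PMG more sensitive to small differences in $\beta_i$. The functions $\ell_i$, and the shares of individual units in $\hat V^{-1}$, can be computed directly, and they show whether a few units determine the estimate. Theorem \ref{T1} also shows that a local optimization routine has at least $n$ maxima to choose from. Our results on $\hat\beta$ concern the global one.

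A Hausman test that compares MG with PMG gives only partial protection. Take fixed coefficients in Theorem \ref{T1}, with mean $\bar\beta$ and nonsingular sample covariance matrix $S_\beta$. Then $\hat V\to_p0$, and the Hausman statistic converges to the finite number $n(\bar\beta-\beta_{i^*})'S_\beta^{-1}(\bar\beta-\beta_{i^*})$. If the best-fitting unit happens to lie near the mean, the test accepts pooling however large $T$ is, while PMG reports the estimate of that one unit.

\section{Conclusion}

In Gaussian ARDL panels with independent units and driftless I(1) regressors, the PMG likelihood rewards agreement among units and scarcely penalizes disagreement. When a core group shares a long-run coefficient and the other coefficients are smoothly distributed, PMG finds the shared value. Without such a group, it follows a few extreme units, estimates a mode, or converges to a value that may be far from every unit's coefficient. Which of these occurs depends on $k$ and on the growth of $n$ relative to $T$.

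The analysis is asymptotic and leaves out the boundary exponent $\theta_k$ and the integer cases in Theorem \ref{T2}. Non-Gaussian errors, regressors with drift, cross-sectional dependence and the system version of PMG are not covered.

\section*{References}
\begin{description}\small\setlength{\itemsep}{0pt}
\item Andrews, I. (2019). On the structure of IV estimands. \emph{Journal of Econometrics} 211, 294--307.
\item Chudik, A., M. H. Pesaran, and R. P. Smith (2023a). Pooled Bewley estimator of long run relationships in dynamic heterogenous panels. Federal Reserve Bank of Dallas, Globalization Institute Working Paper 409, revised.
\item Chudik, A., M. H. Pesaran, and R. P. Smith (2023b). Revisiting the great ratios hypothesis. Federal Reserve Bank of Dallas, Globalization Institute Working Paper 415, revised.
\item Chudik, A., M. H. Pesaran, and R. P. Smith (2025). Analysis of multiple long run relations in panel data models with applications to financial ratios. arXiv:2506.02135.
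\item Hartwig, F. P., G. Davey Smith, and J. Bowden (2017). Robust inference in summary data Mendelian randomization via the zero modal pleiotropy assumption. \emph{International Journal of Epidemiology} 46, 1985--1998.
\item Koles\'ar, M. (2013). Estimation in an instrumental variables model with treatment effect heterogeneity. Working paper.
\item Mark, N. C. and D. Sul (2003). Cointegration vector estimation by panel DOLS and long-run money demand. \emph{Oxford Bulletin of Economics and Statistics} 65, 655--680.
\item Parzen, E. (1962). On estimation of a probability density function and mode. \emph{Annals of Mathematical Statistics} 33, 1065--1076.
\item Penrose, M. (2003). \emph{Random Geometric Graphs}. Oxford University Press.
\item Pesaran, M. H., Y. Shin, and R. P. Smith (1999). Pooled mean group estimation of dynamic heterogeneous panels. \emph{Journal of the American Statistical Association} 94, 621--634.
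\item Pesaran, M. H. and R. P. Smith (1995). Estimating long-run relationships from dynamic heterogeneous panels. \emph{Journal of Econometrics} 68, 79--113.
\item Phillips, P. C. B. (1988). Weak convergence of sample covariance matrices to stochastic integrals via martingale approximations. \emph{Econometric Theory} 4, 528--533.
\item Phillips, P. C. B. and H. R. Moon (1999). Linear regression limit theory for nonstationary panel data. \emph{Econometrica} 67, 1057--1111.
\item Trapani, L. (2021). Inferential theory for heterogeneity and cointegration in large panels. \emph{Journal of Econometrics} 220, 474--503.
\end{description}

\appendix
\numberwithin{equation}{section}
\numberwithin{lemma}{section}

\section{Mathematical derivations}

Section A.1 fixes notation, Section A.2 contains the lemmas, and Section A.3 proves the results in the text.

\subsection{Notations and definitions}

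Write $h=T^{-1/2}$, and abbreviate ``with probability approaching one'' to w.p.a.1. The subscript $i$ is dropped when one unit is considered.

Let $w_t^*$ collect $\Delta x_t,\dots,\Delta x_{t-p+1}$ and $\Delta\xi_{t-1},\dots,\Delta\xi_{t-p+1}$. Since $\Delta y_t=\beta'\Delta x_t+\Delta\xi_t$, the vectors $w_t$ and $w_t^*$ span the same space. Hence $M$ does not depend on $\beta$, and $v_t$ is the residual in the projection of $\Delta\xi_t$ on $(\xi_{t-1},w_t^*)$. Put $\zeta_t=(v_t,\xi_{t-1},w_t^{*\prime})'$ and $\Gamma=\mathrm{Var}(\zeta_t)$. The vector $\zeta_t$ is obtained from $(\xi_t,\dots,\xi_{t-p},\Delta x_t',\dots,\Delta x_{t-p+1}')'$ by a linear map that is bounded and has a bounded inverse. The eigenvalues of $\Gamma$ therefore lie in $[c,K]$.

Let $S$, $v$ and $\xi$ have rows $\zeta_t'$, $v_t$ and $\xi_{t-1}$. Let $M_0$ be the demeaning matrix, and put $\hat\Gamma=S'M_0S/T$. Note that $M\Delta y=M(v-\alpha\xi)$.

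Let $C^x$ be the last $k$ rows of $\sum_jC_j$. For each $T$, define $B$ by $\sqrt TB(t/T)=C^x\sum_{s=1}^t\varepsilon_s$, filled in with independent Brownian bridges. Given $\vartheta$, the law of $Q=\int\tilde B\tilde B'$ does not depend on $T$, $EQ=\Omega/6$, and $u'Qu$ is distributed as $(u'\Omega u)\I$.

The letter $Z$ denotes a random variable, at least one, with the following properties. It depends on the unit's short-run parameter and shocks, but not on $\beta$ or $b$. For every $q$ there are $K_q$ and $T_q$ with $E(Z^q\mid\vartheta)\le K_q$ for all $\vartheta$ and $T\ge T_q$. Like $K$, it may change from line to line. If $n=\Theta(T^\theta)$, Markov's inequality gives
\begin{equation}
\max_{i\le n}Z_i=o_p(T^\epsilon)\quad\text{for every }\epsilon>0.\label{maxZ}
\end{equation}

We use the following result of Phillips (1988). Suppose $(\Delta x_t,\eta_t)$ is a zero-mean Gaussian linear process with geometrically decaying coefficients, whose normalized partial sums converge to $(B,B_\eta)$. Then, jointly with the partial sums,
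\begin{equation}
T^{-1}X'M_0\eta\to_d\int_0^1\tilde B\,dB_\eta+\sum_{j\ge1}E(\Delta x_{t-j}\eta_t).\label{phil}
\end{equation}

\subsection{Lemmas: Statements and proofs}

\begin{lemma}\label{Lgram}
Suppose Assumption \ref{A1} holds. Let $G$ be the matrix of cross-products of the columns of $M(v/\sqrt T,\ \xi/\sqrt T,\ X/T)$. Then
\begin{equation}
\|\hat\Gamma-\Gamma\|\le Zh,\qquad\|X'M_0S/T\|\le Z,\qquad\|G-\mathrm{diag}(\sigma^2,\omega,Q)\|\le Zh.\label{gram}
\end{equation}
The eigenvalues of $\hat\Gamma$, $G$ and $Q$ lie in $[1/Z,Z]$.
\end{lemma}

\begin{proof}
Every $L^q$ norm of a polynomial of degree two in Gaussian variables is bounded by a constant times its $L^2$ norm. The first bound then follows from the summability of autocovariances. An entry of $X'M_0S/T$ has the form $T^{-1}\sum_{s,t}A_{st}\Delta x_{s,j}\zeta_{t,l}$ with $|A_{st}|\le1$. Its mean is bounded by summability, and its variance is at most $KT^{-2}\sum A_{st}^2\le K$. This gives the second bound.

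By the Beveridge--Nelson decomposition, $x_{t-1}-x_0-\sqrt TB(s)$ has bounded moments for $s\in[(t-1)/T,t/T]$. Hence $\|X'M_0X/T^2-Q\|\le Zh$, and clearly $\|Q\|\le Z$. Let $Y=M_0(S/\sqrt T,X/T)$, so that $\|Y\|\le Z$. We show below that
\begin{equation}
\lambda_{\min}(Y'Y)\ge1/Z.\label{lmin}
\end{equation}
Since $\hat\Gamma$ is a principal submatrix of $Y'Y$ and $G$ is a Schur complement of it, both inherit this bound. The Schur complement formula then gives the third bound in (\ref{gram}). The lower bound for $Q$ follows from Fatou's lemma as $T\to\infty$.

To prove (\ref{lmin}), fix an integer $N$ and a unit vector $e=(e_1',e_2')'$, partitioned like the columns of $Y$. Write $Ye=(A_1+A_2)\varepsilon$, where $\varepsilon$ stacks the shocks, $A_1\varepsilon=M_0Se_1/\sqrt T$ and $A_2\varepsilon=M_0Xe_2/T$. Let $\varsigma_j$ denote the $j$th largest singular value.

The map from $(e_2'\Delta x_t)_{1\le t<T}$ to $M_0Xe_2$ is the pseudo-inverse of the first-difference matrix. Its singular values are $1/\{2\sin(\pi j/2T)\}$ for $j<T$. The spectral bounds in Assumption \ref{A1} therefore give
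\[
c\|e_2\|/j\le\varsigma_j(A_2)\le K/j,\qquad\varsigma_1(A_1)\le Kh,\qquad\sum_j\varsigma_j^2(A_1)\ge c\|e_1\|^2-K/T .
\]
If $\|e_2\|\ge1/2$, Weyl's inequality gives $\varsigma_N(A_1+A_2)\ge c/N-Kh$. Otherwise $\|e_1\|\ge1/2$, and for large $T$ there is an integer $j\ge cT$ with $\varsigma_{2j}(A_1)\ge ch$. Then $\varsigma_j(A_1+A_2)\ge\varsigma_{2j}(A_1)-\varsigma_j(A_2)\ge ch-K/T$.

In both cases, for large $T$, there is $j\ge N$ such that $\|Ye\|^2$ stochastically dominates $c_N\chi_j^2/j$, with $c_N>0$. Since $P(\chi_j^2/j\le x)\le(3x)^{j/2}$, we obtain $P(\|Ye\|\le t)\le K_Nt^N$ uniformly in $e$ and $\vartheta$.

Let $Y$ have $l$ columns and let $t\le1$. If $\lambda_{\min}(Y'Y)\le t^2$ and $\|Y\|\le1/t$, then $\|Ye\|\le2t$ at some point $e$ of a $t^2$-net of the unit sphere. The net can be chosen with at most $(3/t^2)^l$ points. Hence
\[
P\{\lambda_{\min}(Y'Y)\le t^2\}\le K_Nt^{N-2l}+P(\|Y\|>1/t).
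\]
As $N$ is arbitrary, (\ref{lmin}) follows.
\end{proof}

\begin{lemma}\label{Lker}
Suppose Assumption \ref{A1} holds. Let $u=\sqrt T(\beta-b)$ and $a=(1+\|u\|^2)^{1/2}$. Then $\ell(b)=\Lambda(u)$ for a random function $\Lambda\ge0$ that does not depend on $\beta$. Uniformly in $\|\beta-b\|\le K$,
\begin{gather}
|\Lambda(u)-\kappa(u)|\le Zh/a,\qquad\|\nabla^j\Lambda(u)\|\le Z/a^{2+j}\quad(j=0,1,2,3),\label{ker}\\
|\hat\alpha(b)|\le Z/a^2,\qquad1/Z\le\hat\sigma^2(b)\le Z.\label{alp}
\end{gather}
In addition, $\|\nabla^2\Lambda(0)+2\alpha^2Q/\sigma^2\|\le Zh$.
\end{lemma}

\begin{proof}
We have $M(y_{-1}-Xb)=M(\xi+hXu)$. Define
\[
N(u)=\frac{(\alpha\xi-v)'M(\xi+hXu)}T,\quad D(u)=\frac{\|M(\xi+hXu)\|^2}T,\quad\hat s^2=\frac{\|M(v-\alpha\xi)\|^2}T .
\]
Then $\hat\alpha(b)=N/D$, $R^2=N^2/(\hat s^2D)$ and $\hat\sigma^2(b)=\hat s^2(1-R^2)$. The function $N$ is affine and $D$ is quadratic. By Lemma \ref{Lgram},
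\begin{equation}
\begin{gathered}
|N-\alpha\omega|\le Zha,\qquad\|\nabla N\|\le Zh,\qquad|\hat s^2-s^2|\le Zh,\\
|D-\omega-u'Qu|\le Zha^2,\qquad a^2/Z\le D\le Za^2 .
\end{gathered}\label{ND}
\end{equation}
The regression residual is a linear combination of $Mv$, $M\xi$ and $MX$ with unit coefficient on $Mv$. Hence $\lambda_{\min}(G)\le\hat\sigma^2(b)\le\hat s^2\le Z$, and $1-R^2\ge1/Z$. Since $ha\le K$, we have $|N|\le Z$. This proves (\ref{alp}), and (\ref{ND}) gives
\[
\Big|R^2-\frac{r\omega}{\omega+u'Qu}\Big|\le\frac{Zh}a .
\]
Also $\|\nabla N\|\le Z/a$, $\|\nabla D\|\le Za$ and $\|\nabla^2D\|\le Z$, so that $\|\nabla^jR^2\|\le Z/a^{2+j}$. The first three derivatives of $-\log(1-x)$ are bounded by $Z$ on the relevant range, and (\ref{ker}) follows.

At $u=0$, $\|\nabla D\|\le Zh$ and $\|\nabla^2D-2Q\|\le Zh$. Thus, up to errors bounded by $Zh$, $\nabla R^2=0$, $\nabla^2R^2=-2\alpha^2Q/s^2$ and $1-R^2=\sigma^2/s^2$. This gives the last claim.
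\end{proof}

From now on $a_i(b)=(1+T\|\beta_i-b\|^2)^{1/2}$. Under Assumption \ref{A2} the density of $\beta_i$ is bounded, and integration gives $Ea_i^{-2}(b)\le K\tau_T$.

\begin{lemma}\label{Lcount}
Suppose Assumption \ref{A2} holds and $n=\Theta(T^\theta)$. Then w.p.a.1, for all $b\in\B$ and $\varrho\ge h$,
\[
\sum_{i:\|\beta_i-b\|>\varrho}a_i^{-2}(b)\le K\Big(\frac{h^2\log T}{\varrho^2}+n\tau_T\Big),\qquad\sum_{i=1}^na_i^{-2}(b)\le K(\log T+n\tau_T).
\]
\end{lemma}

\begin{proof}
For each $t=2^jh\le K$, cover $\B_0$ by a grid of cubes of side $t$. The total number of cubes is polynomial in $T$, and the number of $\beta_i$ in a cube is binomial with mean at most $Knt^k$. By Chernoff's inequality and a union bound, w.p.a.1 every ball of radius $t\ge h$ contains at most $K(\log T+nt^k)$ of the $\beta_i$. The units with $t<\|\beta_i-b\|\le2t$ then contribute at most $K(\log T+nt^k)h^2/t^2$. Summing over $t=2^j\varrho\le K$ gives the first bound. For the second, take $\varrho=h$ and add the units within distance $h$, noting that $h^k\le K\tau_T$.
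\end{proof}

\begin{lemma}\label{Lulln}
Suppose Assumptions \ref{A1} and \ref{A2} hold and $n=\Theta(T^\theta)$ with $\theta>\theta_k$. Then $\sup_{b\in\B}|L(b)-EL(b)|=o_p(n\tau_T)$.
\end{lemma}

\begin{proof}
By (\ref{ker}), $E\ell_i^q(b)\le K_q\tau_T$ for each $q\ge1$ and large $T$. Here $n\tau_T\ge T^c$ for large $T$. Rosenthal's inequality gives, for $q\ge2$,
\[
E|L(b)-EL(b)|^q\le K_q\{(n\tau_T)^{q/2}+n\tau_T\}.
\]
Taking $q$ large, Markov's inequality and a union bound prove the claim on a $T^{-2}$-net of $\B$. Since $\|\nabla\ell_i\|\le\sqrt TZ_i$, moving from the net to all of $\B$ adds $O_p(nT^{-3/2})=o_p(n\tau_T)$.
\end{proof}

\begin{lemma}\label{Lmean}
Suppose Assumptions \ref{A1} and \ref{A2} hold. Then $g$ is continuous, and $E\ell_i(b)/\tau_T\to g(b)$ uniformly on $\B$.
\end{lemma}

\begin{proof}
Write $E_\vartheta$ for expectation given $\vartheta$. Since $\Lambda$ does not depend on $\beta$,
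\begin{equation}
E\ell_i(b)=h^k\int\!\!\int_{\|u\|\le K/h}E_\vartheta\Lambda(u)\,f(b+hu,\vartheta)\,du\,\nu(d\vartheta).\label{conv}
\end{equation}
Replace $\Lambda$ by $\kappa$, and then $f(b+hu,\vartheta)$ by $f(b,\vartheta)$. By (\ref{ker}) and $\kappa\le Z/a^2$, each step changes the double integral by at most $K\int_{\|u\|\le K/h}(h/a)\,du$. This is $O(h\log T)$ for $k=1$ and $O(1)$ for $k=2$.

\emph{Case $k=1$.} Extending the integral to all $u$ changes it by $O(h)$. For $A_1,A_2>0$ we have $\int\log\{(t^2+A_1^2)/(t^2+A_2^2)\}\,dt=2\pi(A_1-A_2)$. Hence
\[
\int\kappa(u)\,du=2\pi\sqrt{\omega/Q}\,\big(1-\sqrt{1-r}\big).
\]
Since $Q$ is distributed as $\Omega\I$, this gives (\ref{g1}).

\emph{Case $k=2$.} For $\|u\|\ge1$ we have $|\kappa(u)-r\omega/(u'Qu)|\le Z/\|u\|^4$, and $E_\vartheta(u'Qu)^{-1}=c_0/(u'\Omega u)$. Moreover,
\[
\int_{1\le\|u\|\le K/h}\frac{du}{u'\Omega u}=\frac{2\pi\log(K/h)}{\sqrt{\det\Omega}}=\frac{\pi\log T}{\sqrt{\det\Omega}}+O(1).
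\]
This gives (\ref{g2}). In both cases $g$ is continuous because $f$ is Lipschitz in $b$.

\emph{Case $k\ge3$.} Fix $\vartheta$ and $d\ne0$, and take $u=\sqrt Td$. Since $M\Delta y=M\eta$ and $\eta_t$ is uncorrelated with $w_t$,
\[
N=\alpha\omega-d'X'M_0\eta/T+o_p(1),\qquad D/T=d'Qd+o_p(1).
\]
The residual $\eta_t$ is $\Delta\xi_t$ minus a linear function of $w_t^*$. It is therefore a linear function of $\Delta x_t$ plus the first difference of a stationary process. Comparing long-run covariances with $\Delta x_t$ shows that $B_\eta=-\gamma'B$. By (\ref{phil}),
\[
T\Lambda(\sqrt Td)\to_d\frac{\{\alpha\omega+d'\psi+d'(\int\tilde B\,dB'+\Omega/2)\gamma\}^2}{s^2\,d'Qd}.
\]
Put $W=d'B/(d'\Omega d)^{1/2}$, and write $\gamma'B=\gamma_1W+\gamma_2W_\perp$, where $W_\perp$ is an independent standard Brownian motion. Then $\gamma_1=d'\Omega\gamma/(d'\Omega d)^{1/2}$ and $\gamma_1^2+\gamma_2^2=\gamma'\Omega\gamma$. The limit equals
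\[
\frac1{s^2\I}\Big\{\frac{\alpha\omega+d'\psi}{(d'\Omega d)^{1/2}}+\gamma_1H+\gamma_2\int\tilde W\,dW_\perp\Big\}^2 .
\]
Given $W$, the last integral is $N(0,\I)$. Also $H=W(1)\{W(1)/2-\int W\}$. Replacing $W(t)$ by $W(1)-W(1-t)$ preserves the law of $W$, leaves $\I$ unchanged and reverses the sign of $H$. Hence $E(H/\I)=0$, and the mean of the limit is $\lambda(d,\vartheta)$ in (\ref{g3}).

By (\ref{ker}), $T\Lambda(\sqrt Td)\le Z/\|d\|^2$. The means therefore converge, and they are bounded by $K/\|d\|^2$, which is locally integrable for $k\ge3$. By (\ref{conv}) and dominated convergence,
\[
\sup_{b\in\B}|TE\ell_i(b)-g(b)|\le K\int\!\!\int_{\|d\|\le K}\big|TE_\vartheta\Lambda(\sqrt Td)-\lambda(d,\vartheta)\big|\,\mathrm dd\,\nu(d\vartheta)\to0 .
\]
The same bound on $\lambda$ and the Lipschitz property of $f$ show that $g$ is continuous.
\end{proof}

\begin{lemma}\label{Lscore}
Suppose Assumption \ref{A1} holds. The score at the unit's own coefficient satisfies $\|\nabla\ell(\beta)\|\le Z$ and, for large $T$, $\|E_\vartheta\nabla\ell(\beta)\|\le K/T$. For each $\vartheta$, its variance converges to $4\alpha^2\Omega/(6\sigma^2)$.
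\end{lemma}

\begin{proof}
By the envelope theorem, $\nabla\ell(\beta)=2\hat\alpha(\beta)\hat\sigma^{-2}(\beta)X'\hat v/T$, where $\hat v$ is the residual from regressing $v_t$ on a constant, $\xi_{t-1}$ and $w_t^*$. The slopes and the residual variance of this regression are rational functions of $\hat\Gamma$, and $\alpha-\hat\alpha(\beta)$ is the first slope. Thus
\[
\nabla\ell(\beta)=(X'M_0S/T)\,F(\hat\Gamma),\qquad F(\Gamma)=(2\alpha/\sigma^2,0,\dots,0)',
\]
for a rational function $F$. On the segment from $\Gamma$ to $\hat\Gamma$ all eigenvalues lie in $[1/Z,Z]$, so the second derivatives of $F$ are bounded by $Z$. Expand $F$ to first order. By (\ref{gram}), the remainder contributes at most $Z/T$ to the score.

The leading term is $2\alpha\sigma^{-2}X'M_0v/T$. By Assumption \ref{A1}, $\mathrm{Cov}(x_{s-1}-x_0,v_t)$ is zero for $s\le t$, and equals $-\sum_{j\ge s-t}\mathrm{Cov}(\Delta x_{t+j},v_t)$ for $s>t$. It decays geometrically in $s-t$, so the leading term has mean $O(1/T)$.

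For the linear term, write $\hat\Gamma-\Gamma=T^{-1}\sum_j(\zeta_j\zeta_j'-\Gamma)-\bar\zeta\bar\zeta'$, where $\|\bar\zeta\|^2\le Z/T$. By the formula for Gaussian fourth moments, the covariance between an entry of $X'M_0S/T$ and an entry of $T^{-1}\sum_j\zeta_j\zeta_j'$ is bounded in absolute value by
\[
KT^{-2}\sum_{s,t,j}\|\mathrm{Cov}(\Delta x_s,\zeta_j)\|\,\|\mathrm{Cov}(\zeta_t,\zeta_j)\|\le K/T .
\]
This proves the bound on the mean.

Finally, the score differs from its leading term by at most $Zh$. By (\ref{phil}), $X'M_0v/T\to_d\int\tilde B\,dB_v$, where $B_v$ has variance $\sigma^2$ and is independent of $B$. The limit has variance $\sigma^2\Omega/6$, and the moments converge because of the bound by $Z$.
\end{proof}

\subsection{Proofs of the results in the text}

\begin{proof}[Proof of Proposition \ref{P1}]
The coefficients in the regression of $M\Delta y$ on $M(\xi,hX)$ can be written as $-\tilde\alpha(1,\tilde u')'$, where $\tilde u=\sqrt T(\beta-\tilde\beta)$. By Lemma \ref{Lgram},
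\begin{equation}
|\tilde\alpha-\alpha|+\|\tilde\alpha\tilde u\|\le Zh.\label{own}
\end{equation}
With (\ref{maxZ}) this gives $\max_i\|\tilde\beta_i-\beta_i\|\to_p0$, and the result for MG follows.

Let $\hat\eta$ be the fitted values of that regression. Let $P$ project onto the part of the column space of $M(\xi,X)$ that is orthogonal to $\hat\eta$. It annihilates $\Delta y$, $w$ and the constant. Partialling out these regressors gives
\[
\hat\beta_{PB}=\Big(\sum_iX_i'P_iX_i\Big)^{-1}\sum_i\big(X_i'P_iX_i\beta_i+X_i'P_i\xi_i\big).
\]
Here $\|X'P\xi\|/T^2\le Zh$ and $X'PX=X'MX-X'\hat\eta\hat\eta'X/\hat\eta'\hat\eta$. Also $X'\hat\eta=X'M\Delta y=O_p(T)$ and $\hat\eta'\hat\eta/T\to_p\alpha^2\omega$. Hence $X'PX/T^2-Q\to_p0$, and this difference is bounded by $Z$. The result follows from $E_\vartheta Q=\Omega/6$ and Chebyshev's inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
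Fix a unit $i$, and let $U_i$ be the closed ball of radius $h$ around $\beta_i$. By (\ref{own}), $\tilde\beta_i-\beta_i=O_p(1/T)$. Comparing the restricted and unrestricted regressions for this unit gives
\[
\hat\sigma^2(b)-\hat\sigma^2(\tilde\beta)\ge\lambda_{\min}(G)\min_{\phi}\big\|\tilde\alpha(1,\tilde u')-\phi(1,u')\big\|^2\ge\lambda_{\min}(G)\,\tilde\alpha^2\frac{\|u-\tilde u\|^2}{1+\|u\|^2}.
\]
Since $\log x\ge1-1/x$, the difference $\ell_i(\tilde\beta_i)-\ell_i(b)$ is at least this quantity divided by $\hat s^2$. On $U_i$ it is therefore at least $T\|b-\tilde\beta_i\|^2/A_T$, where $0<A_T=O_p(1)$.

By (\ref{ker}), the gradient of $\sum_{j\ne i}\ell_j$ is $O_p(T^{-1}\Delta_T^{-3})$ uniformly on $U_i$. A maximizer $b$ of $L$ on $U_i$ satisfies $L(b)\ge L(\tilde\beta_i)$ w.p.a.1. Hence $\|b-\tilde\beta_i\|=O_p(T^{-2}\Delta_T^{-3})$. This is $o_p(h)$, so w.p.a.1 the point $b$ is interior to $U_i$ and is a local maximum.

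At any $b$, at most one $\beta_j$ is at a distance less than $\Delta_T/2$. By (\ref{ker}), $L(b)=\max_j\kappa_j(\sqrt T(\beta_j-b))+o_p(1)$ uniformly on $\B$. The maximum over $j$ equals $-\log(1-r_{i^*})$ at $b=\beta_{i^*}$. Outside $U_{i^*}$ it is smaller by at least a positive random amount whose law does not depend on $T$. Hence $\hat\beta\in U_{i^*}$ w.p.a.1.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
The counting argument is the standard one for small clusters of random points; see Penrose (2003). Let $\bar\ell=-\log(1-\bar r)$ and $\varrho=hT^\epsilon$. It suffices to consider small $\epsilon$. By the definition of $m$, we then have
\[
n^{m+1}\varrho^{km}\to0,\qquad n^mh^{k(m-1)}\to\infty,\qquad n\tau_T=O(T^{-c}).
\]

\emph{Upper bound.} Let $J(b)=\{i:\|\beta_i-b\|\le\varrho\}$. The expected number of sets of $m+1$ coefficients with diameter at most $2\varrho$ is $O(n^{m+1}\varrho^{km})$. So w.p.a.1, $|J(b)|\le m$ for all $b$. By Lemmas \ref{Lker} and \ref{Lcount} and (\ref{maxZ}), uniformly in $b$,
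\begin{equation}
\sum_{i\notin J(b)}\{\ell_i(b)+|\hat\alpha_i(b)|\}=o_p(1),\qquad L(b)\le-\sum_{i\in J(b)}\log(1-r_i)+o_p(1).\label{up}
\end{equation}

\emph{Lower bound.} Fix $\delta\in(0,\bar r)$, and cover $\B_0$ by $O(h^{-k})$ disjoint cubes of diameter $\delta h$. Let $p_l$ be the probability that $\beta_i$ is in cube $l$ and $r_i>\bar r-\delta$. Then $p_l\le Kh^k$, and $\sum_lp_l$ is a positive constant. Let $Y$ count the sets of $m$ units that lie in one cube and all have $r_i>\bar r-\delta$. By Jensen's inequality, $EY=\binom nm\sum_lp_l^m$ is at least of order $n^mh^{k(m-1)}$, so it diverges. Disjoint sets of units are independent. Summing over pairs of sets with $j\ge1$ common members gives
\[
\mathrm{Var}(Y)\le K\sum_{j=1}^mn^{2m-j}\sum_lp_l^{2m-j}\le K\,EY\sum_{j=1}^m(nh^k)^{m-j}\le K\,EY .
\]
Hence $Y\ge1$ w.p.a.1.

Choose one such set using the parameters only. The variables $Z_i$ of its members then have bounded moments, uniformly in $\delta$. Evaluating $L$ at the coefficient of one member and using (\ref{ker}) gives
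\[
\max_bL(b)\ge-m\log(1-\bar r+\delta)-(\delta+h)O_p(1).
\]
Since $\delta$ is arbitrary, $\max_bL(b)\ge m\bar\ell-o_p(1)$.

Each term of the last sum in (\ref{up}) is at most $\bar\ell$. So w.p.a.1 every maximizer $b$ has $|J(b)|=m$, and the fits of these $m$ units converge to $\bar r$. In particular $J(\hat\beta)=J$ w.p.a.1, and all three claims follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}]
Assumptions \ref{A1} and \ref{A2} hold with $\nu$ a point mass. We have $\Omega=I_k$, $\gamma=-\sigma e$, $\psi=-\sigma e/2$ and $\alpha\omega=A\sigma^2$, where $A=2/(2-\alpha)$. Let $c_2=c_0/4+c_1-1$. By Jensen's inequality $c_0\ge1/E\I=6$, so $c_2\ge1/2$. Substituting in (\ref{g3}) gives $s^2g(b)/\sigma^2=1+c_2+F(b)$, where, with $d=\beta_i-b$,
\[
F(b)=-c_2E\Big\{1-\frac{(e'd)^2}{\|d\|^2}\Big\}+c_0A\sigma\,E\Big\{\frac{A\sigma-e'd}{\|d\|^2}\Big\}.
\]
Let $\|\beta_i\|\le K_0$ and take $A\sigma\le1$. If $e'b\le-K_0-1$, then $e'd\ge1$ and both terms of $F$ are nonpositive.

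On the slab $-K_0-1\le e'b\le C$, the first expectation is continuous and positive, and tends to one as $\|b\|\to\infty$. It is therefore bounded below by a positive constant that does not depend on $\sigma$. The second expectation is at most $E(\|d\|^{-2}+\|d\|^{-1})$. This is bounded uniformly in $b$, because $k\ge3$ and the density is bounded. Hence, for small $\sigma$, $F(b)\le0$ whenever $e'b\le C$.

On the other hand, $F(te)=c_0A\sigma/t+O(t^{-2})$ as $t\to\infty$, which is positive for some $t$. Take a ball that contains this point $te$ and has the support of $\beta_i$ in its interior. If $\B$ contains the ball, the maximizers of $g$ on $\B$ form a compact subset of $\{b:e'b>C\}$. The result follows from Theorem \ref{T3}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T5}]
Part (i) follows from (\ref{alp}), (\ref{maxZ}) and the second bound of Lemma \ref{Lcount}. For part (ii), we show that the interval has length $o_p(n^{-1/2})$, and that $\hat\beta$ cannot concentrate on so short an interval.

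\emph{Step 1: $n\hat V\to_p0$.} Fix $\epsilon\in(0,1/5)$. We claim that w.p.a.1 at least $cn/T$ units lie within $hT^\epsilon$ of $\hat\beta$. In the case of Theorem \ref{T2} there is at least one such unit, and $n/T\to0$.

Now let $k\le2$ and $\theta>k/2$. By (\ref{g1}) and (\ref{g2}), $g$ lies between two positive multiples of the marginal density of $\beta_i$. This density is therefore bounded below on a neighbourhood of the maximizers of $g$. By Chernoff's inequality and a union bound, w.p.a.1 each grid cube of diameter $h$ in that neighbourhood contains at least $cnh^k\ge cn/T$ of the coefficients. By Theorem \ref{T3}, $\hat\beta$ lies in such a cube w.p.a.1. This proves the claim.

By (\ref{ND}) and (\ref{maxZ}), w.p.a.1 each of these units has $\hat\alpha_i=N/D\ge T^{-2\epsilon}/Z_i$. Also $\hat\sigma_i^2\le Z_i$ and $\lambda_{\min}(X_i'M_iX_i)\ge T^2/Z_i$. Hence $\lambda_{\min}(\hat V^{-1})\ge cnT^{1-5\epsilon}$ w.p.a.1. There is thus a nonrandom positive sequence $l_T=o(n^{-1/2})$ such that $z(e'\hat Ve)^{1/2}\le l_T$ w.p.a.1.

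\emph{Step 2: $P(|e'\hat\beta-b_T|\le l_T)\to0$.} Fix a positive integer $j$, and add $3jl_Te$ to every $\beta_i$, keeping $\vartheta_i$ and the shocks unchanged. By Lemma \ref{Lker} this translates $L$ by the same vector.

Apply Theorem \ref{T2} or \ref{T3} to a compact set that contains $\B$ in its interior. Their proofs cover every maximizer, and for $k\le2$ the function $g$ vanishes outside $\B_0$. Hence w.p.a.1 all maximizers of $L$ on the larger set lie in any given neighbourhood of $\B_0$. The constraint $b\in\B$ therefore does not bind, and w.p.a.1 the new estimator is $\hat\beta+3jl_Te$.

A nonnegative function on $\mathbb R^k$ with bounded second derivatives satisfies $\|\nabla f\|^2\le Kf$. So $\sqrt f$ is Lipschitz in $b$. The squared Hellinger distance between the original and shifted laws of $(\beta_i,\vartheta_i)_{i\le n}$ is then at most $Knj^2l_T^2\to0$. Their total variation distance also vanishes, and hence
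\[
P(|e'\hat\beta+3jl_T-b_T|\le l_T)=P(|e'\hat\beta-b_T|\le l_T)+o(1).
\]
The events on the left are disjoint for $j=1,\dots,j_0$. Thus $\limsup P(|e'\hat\beta-b_T|\le l_T)\le1/j_0$ for every $j_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T6}]
Let $\mathcal C$ be the core group. The proof of Lemma \ref{Lcount} applies to the remaining units. With (\ref{maxZ}) it gives
\begin{equation}
\sup_{b\in\B}\,n^{-1}\sum_{i\notin\mathcal C}Z_ia_i^{-2}(b)\to_p0.\label{rest}
\end{equation}

\emph{Consistency.} All core units have the same argument $u=\sqrt T(\beta_0-b)$. By (\ref{ker}) and (\ref{rest}), $L(b)/n=n^{-1}\sum_{i\in\mathcal C}\kappa_i(u)+o_p(1)$ uniformly in $b$. For $\|u\|\ge\delta>0$,
\[
\kappa_i(0)-\kappa_i(u)\ge c\min\{1,\delta^2\lambda_{\min}(Q_i)\}.
\]
The sum of the right side over $\mathcal C$, divided by $n$, has a positive limit. Hence $\sqrt T(\hat\beta-\beta_0)\to_p0$.

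\emph{Curvature.} W.p.a.1 the first-order condition holds, so that $\nabla L(\beta_0)+\bar H(\hat\beta-\beta_0)=0$, where $\bar H$ is the average of $\nabla^2L$ over the segment from $\beta_0$ to $\hat\beta$. For a core unit, Lemma \ref{Lker} gives
\[
\|T^{-1}\nabla^2\ell_i(b)+2\alpha_i^2Q_i/\sigma_i^2\|\le Z_i(h+\|u\|).
\]
The other units are negligible by (\ref{ker}) and (\ref{rest}). Therefore $\bar H/(nT)\to_p-2\Psi$.

Similarly, for core units and $\|u\|\le1$, (\ref{ND}) shows that $\hat\alpha_i(b)$ and $\hat\sigma_i^2(b)$ are within $Z_i(h+\|u\|)$ of $\alpha_i$ and $\sigma_i^2$. With (\ref{gram}), (\ref{alp}) and (\ref{rest}), this gives $\hat V^{-1}/(nT^2)\to_p\Psi$.

\emph{Score.} By Lemma \ref{Lscore}, dominated convergence and Lyapunov's theorem, $n^{-1/2}\sum_{i\in\mathcal C}\nabla\ell_i(\beta_0)$ has mean $O(\sqrt n/T)$, and after centring it converges to $N(0,4\Psi)$.

For a unit outside the core, write $E\ell_i(b)$ as the integral in (\ref{conv}) over all $u$, and differentiate $f$ under the integral sign. This gives $\|E\nabla\ell_i(\beta_0)\|\le K\tau_T$. By (\ref{ker}),
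\[
E\|\nabla\ell_i(\beta_0)\|^2\le KT\,Ea_i^{-6}(\beta_0).
\]
The right side is $O(T^{1/2})$ for $k=1$ and $O(1)$ for $k=2$. For $k\ge3$ it is $O(T^{-1/4})$, because $a_i^{-6}(\beta_0)\le(h/\|\beta_i-\beta_0\|)^{5/2}$.

Dividing the score by $nT$ gives the rates in (i). If $\theta<2$, the mean of the normalized core score vanishes. If in addition $\pi_0=1$ or $k\ge3$, the remaining units contribute $o_p(\sqrt n)$ to the score. Hence $T\sqrt n(\hat\beta-\beta_0)\to_d(2\Psi)^{-1}N(0,4\Psi)=N(0,\Psi^{-1})$, which proves (ii).
\end{proof}

\end{document}
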